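# The Forward-Backward-Forward Algorithm with Small Steps Needs No Minty Solution for Smooth Quasimonotone Variational Inequalities on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Tseng's forward-backward-forward algorithm with a quasimonotone operator assume that the dual (Minty) variational inequality is solvable, which quasimonotonicity does not guarantee. We remove this assumption for smooth operators. Let the feasible set be a bounded closed convex subset of a Hilbert space. Let the operator be quasimonotone and Lipschitz on the whole space, with a Lipschitz derivative near the feasible set. For every constant step size below a problem-dependent threshold, and for relaxation parameters bounded away from zero, we prove that the residuals are square summable. All weak cluster points are solutions under a weak closedness condition that is automatic in finite dimensions. Analogous bounds hold for Korpelevich's method and for the forward-backward-forward dynamical system. For unconstrained problems, we obtain a dimension-free threshold that depends only on the two Lipschitz constants and the diameter of the run.

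## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\to H$ is continuous. The variational inequality of Stampacchia [2] asks for $u\in C$ with

$$\langle f(u),x-u\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

We write $\mathrm{Sol}(C,f)$ for the set of its solutions.

The classical method for Lipschitz monotone operators is the extragradient algorithm of Korpelevich [3],

$$v^k=P_C(u^k-\lambda f(u^k)),\qquad u^{k+1}=P_C(u^k-\lambda f(v^k)). \tag{2}$$

Tseng [4] replaced the second projection by a forward correction. Boţ, Csetnek and Vuong [5] studied, for pseudomonotone $f$, the associated dynamical system

$$v(t)=P_C(u(t)-\lambda f(u(t))),\qquad \dot u(t)+u(t)=v(t)+\lambda\big(f(u(t))-f(v(t))\big) \tag{3}$$

and its discretization

$$\begin{cases} v^k=P_C(u^k-\lambda f(u^k)),\\ u^{k+1}=(1-\mu_k)u^k+\mu_k\big(v^k+\lambda(f(u^k)-f(v^k))\big).\end{cases} \tag{4}$$

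Tseng's algorithm is the case $\mu_k=1$.

Beyond monotonicity, these methods are analyzed by measuring the distance to a *Minty solution*, that is, to a point of

$$\mathrm{Sol}^d(C,f)=\{u\in C:\langle f(x),x-u\rangle\ge0,\ \forall x\in C\}\subset \mathrm{Sol}(C,f). \tag{5}$$

The projection methods of [6, 7] rest on the same argument. Liu and Yang [8] proved weak convergence for quasimonotone operators when $\mathrm{Sol}^d(C,f)\ne\varnothing$ and only finitely many zeros of $f$ in $C$ lie outside this set. Yin and Hussain [1] treated the relaxed scheme (4) with adaptive steps and weakened the weak continuity assumption. Later work relaxed the finiteness condition [9] and covered the system (3) [10], but retained the Minty solution. The polynomial-time method of [11] also needs one in order to guarantee an approximate solution of (1). The weak Minty condition of [12] still postulates a reference point.

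However, a quasimonotone problem may have no Minty solution, even on a disc and with a $C^\infty$ operator. The existence theory for (1) does not need one [13]. Yin and Hussain point out this discrepancy and ask when $\mathrm{Sol}^d(C,f)$ is nonempty [1, Remark 8]. Behind their question lies a more basic one: does the algorithm work when this set is empty? We know of no published result that gives a positive answer for (2), (3) or (4).

We prove that it does, when $f$ is quasimonotone and Lipschitz on $H$ and has a Lipschitz derivative near $C$.

- If $C$ is bounded, then either a Minty solution exists, or $\|f'\|^2\le K^2\|f\|$ on $C$ for some constant $K$ (Theorem 5).
- If $C$ is bounded, then for all sufficiently small $\lambda$ the unmodified iteration (4) satisfies $\sum_k\mu_k\|u^k-v^k\|^2\le 10\,(\operatorname{diam}C)^2$ from every $u^0\in C$ (Theorem 6). This gives the same order of residual decay as under the Minty assumption. The threshold for $\lambda$ depends on the problem, but a halving rule finds a suitable step size.
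- If $C=H$, it suffices on any part of a run of diameter $D$ that $\lambda(\eta+MD)\le c_0$. Here $\eta$ and $M$ are the Lipschitz constants of $f$ and $f'$, and $c_0$ is an absolute constant (Theorem 9).

Since there is no reference point, our proofs compare the run with itself. They also use several known ideas. Theorem 5 starts from the localization argument of Aussel and Hadjisavvas [13] and adapts Glaeser's inequality for nonnegative functions [14]. Viewing an extragradient step as an approximate proximal step is standard [15]. The resolvent estimate in Theorem 9 is a variant of one due to Brézis and Lions [16].

## 2. Preliminaries

The operator $f$ is *quasimonotone* on $H$ if

$$\langle f(y),x-y\rangle>0\ \Longrightarrow\ \langle f(x),x-y\rangle\ge0,\quad \forall x,y\in H. \tag{6}$$

Equivalently,

$$\max\{\langle f(x),x-y\rangle,\ \langle f(y),y-x\rangle\}\ge0,\quad\forall x,y\in H. \tag{7}$$

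For $v\in C$, let $N_C(v)=\{n:\langle n,x-v\rangle\le0,\ \forall x\in C\}$. The projection $P_C$ is nonexpansive, and $y-P_C(y)\in N_C(P_C(y))$. The *residual* at $v\in C$ is $\mathcal R(v)=\operatorname{dist}(0,f(v)+N_C(v))$. It vanishes exactly on $\mathrm{Sol}(C,f)$, and

$$\langle f(v),x-v\rangle\ge-\mathcal R(v)\|x-v\|,\quad\forall x\in C. \tag{8}$$

*Example 1.* In $\mathbb R^2$, put $n(\theta)=(\cos\theta,\sin\theta)$, $t(\theta)=(-\sin\theta,\cos\theta)$ and

$$z(\theta,\varrho)=(\varrho+\cos3\theta)\,n(\theta)-3\sin 3\theta\; t(\theta).$$

Then $\partial_\varrho z=n$ and $\partial_\theta z=(\varrho-8\cos3\theta)t$. The curve $\varrho=9$ is a classical convex curve of constant width, and $(\theta,\varrho)$ are smooth coordinates on its exterior. Let $\phi$ be a $C^\infty$ function that is positive on $(10,11)$ and zero elsewhere. Set $f=\phi(\varrho)t(\theta)$ outside the curve and $f=0$ elsewhere. Then $f$ is $C^\infty$ with compact support. We have

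$$\langle t(\theta),z(\theta',\varrho')-z(\theta,\varrho)\rangle=\int_\theta^{\theta'}(\varrho'-8\cos3\xi)\cos(\xi-\theta)\,d\xi .$$

The integral vanishes at $\theta'=\theta\pm\pi$, so it has the sign of $\sin(\theta'-\theta)$. Hence (7) holds.

Let $C$ be the disc of radius $20$ about the origin. A Minty solution $u$ would satisfy $\langle t(\theta),u\rangle\le-3\sin3\theta$ for all $\theta$. Adding these inequalities for $\theta=\pi/6,\,5\pi/6,\,3\pi/2$ gives $0\le-9$. Thus $\mathrm{Sol}^d(C,f)=\varnothing$. The weak Minty inequality $\langle f(x),x-u\rangle\ge-c\|f(x)\|^2$ also fails for every $u$ and $c$: divide it by $\phi(\varrho)$ and let $\varrho\downarrow10$.

The next lemma replaces the usual Fejér argument. Call an ordered pair of points a *step*. Two steps $(u,w)$ and $(\tilde u,\tilde w)$ are *compatible* if

$$\langle u-w,w-\tilde w\rangle\ge-\tfrac14\|u-w\|^2\quad\text{or}\quad\langle\tilde u-\tilde w,\tilde w-w\rangle\ge-\tfrac14\|\tilde u-\tilde w\|^2. \tag{9}$$

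Every step is compatible with itself.

**Lemma 2.** *Let the points $x_n=x_{n,0},x_{n,1},\dots,x_{n,m}$ $(0\le n<N)$ and $x_N$ lie in a set of diameter at most $\Delta$. Assume that any two of the steps $(x_{n,i-1},x_{n,i})$ are compatible. Let $\nu_{n,i}\ge0$ satisfy $\sum_{i=0}^m\nu_{n,i}=1$, and put $\varepsilon_n=\|x_{n+1}-\sum_i\nu_{n,i}x_{n,i}\|$. Then*

$$\sum_{n<N}(1-\nu_{n,0})\|x_n-x_{n,1}\|^2\le2\Delta^2+4\Delta\sum_{n<N}\varepsilon_n. \tag{10}$$

*Proof.* List the points in the order $x_{0,0},\dots,x_{0,m},x_{1,0},\dots,x_N$, regarding different labels as different entries. Define $W(x_0)=0$ and

$$W(x_{n,i})=W(x_{n,i-1})+\tfrac12\|x_{n,i-1}-x_{n,i}\|^2\ \ (i\ge1),\qquad W(x_{n+1})=\sum_i\nu_{n,i}W(x_{n,i})-2\Delta\varepsilon_n .$$

Among the pairs of entries, possibly equal, that maximize

$$\Phi(p,q)=\|p-q\|^2+W(p)+W(q),$$

choose $(p,q)$ so that the sum of the two positions in the list is least.

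Suppose that $p=x_{n+1}$ for some $n$. By convexity,

$$\|p-q\|^2\le\sum_i\nu_{n,i}\|x_{n,i}-q\|^2+2\Delta\varepsilon_n .$$

Hence $\Phi(p,q)\le\sum_i\nu_{n,i}\Phi(x_{n,i},q)$, and an earlier pair is also a maximizer. This is impossible, and the same argument applies to $q$.

Suppose next that both $p$ and $q$ are end points of steps. By (9), after exchanging them if necessary, the predecessor $p^-$ of $p$ satisfies

$$\|p^--q\|^2=\|p-q\|^2+2\langle p^--p,p-q\rangle+\|p^--p\|^2\ge\|p-q\|^2+\tfrac12\|p^--p\|^2 .$$

Then $\Phi(p^-,q)\ge\Phi(p,q)$, which is again impossible.

So one of $p,q$ is $x_0$. With $W^*=\max W$, we get $2W^*\le\Phi(p,q)\le\Delta^2+W^*$, and therefore $W(x_N)\le\Delta^2$. Finally,

$$W(x_{n+1})-W(x_n)\ge\tfrac12(1-\nu_{n,0})\|x_n-x_{n,1}\|^2-2\Delta\varepsilon_n,$$

and summation gives (10). □

The second lemma is needed only for Theorem 9. For linear operators, it says that a long block of iterations (4) agrees to high order with a convex combination of proximal iterates.

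**Lemma 3.** *There is an absolute integer $L$ with the following property. If $\mu_1,\dots,\mu_p\in(0,1]$ have sum $T\in[L,L+1]$, then there are weights $\nu_i\ge0$ $(6\le i\le3L)$ of sum $1$ such that*

$$P(z)=\prod_{k=1}^p(1-\mu_kz+\mu_kz^2),\qquad B(z)=\sum_i\nu_i(1+z/2)^{-i}$$

*satisfy $B(z)-P(z)=z^7E(z)$. Here $E$ is holomorphic for $|z|<2$ and is bounded on $|z|\le1$ by an absolute constant.*

*Proof.* Substitute $z=2(e^{-s}-1)$, so that $(1+z/2)^{-1}=e^s$. For complex $s$ near $0$, uniformly in $\mu\in(0,1]$,

$$\log(1-\mu z+\mu z^2)=2\mu s+\mu(3-2\mu)s^2+O(\mu|s|^3).$$

Put $\tau^2=2\sum_k\mu_k(3-2\mu_k)\in[2T,6T]$ and $s=\xi/\tau$. As $L\to\infty$, the function $Q(\xi)=e^{-2T\xi/\tau}P(z)$ tends to $e^{\xi^2/2}$, uniformly for $|\xi|\le1$ and uniformly in the $\mu_k$. Hence $Q^{(j)}(0)$ tends to the $j$th moment of the standard Gaussian distribution.

Let $\xi_1,\dots,\xi_7$ be the nodes of the seven-point Gauss quadrature for this distribution, and put $i_l=\lfloor2T+\tau\xi_l\rfloor$. The Vandermonde system

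$$\sum_{l=1}^7\nu_{i_l}\Big(\frac{i_l-2T}{\tau}\Big)^j=Q^{(j)}(0),\qquad 0\le j\le6,$$

converges to the system that determines the Gauss weights, and those weights are positive. Fix $L$ so large that the $i_l$ are distinct, $6\le i_l\le3L$ and $\nu_{i_l}>0$. Set the other weights equal to zero.

The equation for $j=0$ says that the weights have sum $1$. The seven equations together say that $B-P$ has a zero of order at least $7$ at the origin. On $|z|=1$ we have $|B|\le2^{3L}$ and $|P|\le e^{2L+2}$, so the maximum principle bounds $E$. □

## 3. Main Results

We use the following conditions, in which $\eta,M>0$.

(A1) $f$ is quasimonotone on the whole space $H$.

(A2) $\|f(x)-f(y)\|\le\eta\|x-y\|$ for all $x,y\in H$.

(A3) For some $r_0>0$, $f$ is Fréchet differentiable on $\{x:\operatorname{dist}(x,C)<r_0\}$, and $f'$ is $M$-Lipschitz there.

For statements about weak cluster points, we also use the condition introduced in [1]:

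$$x^k\rightharpoonup x\ \text{ and }\ \liminf_{k\to\infty}\|f(x^k)\|=0\quad\Longrightarrow\quad f(x)=0. \tag{11}$$

It holds automatically when $H$ is finite dimensional.

> **Algorithm 1.** Choose $\lambda>0$, $u^0\in H$ and $\{\mu_k\}\subset(0,1]$. For $k=0,1,\dots$:
>
> *Step 1.* Put $v^k=P_C(u^k-\lambda f(u^k))$ and $w^k=v^k+\lambda(f(u^k)-f(v^k))$.
>
> *Step 2.* Put $u^{k+1}=(1-\mu_k)u^k+\mu_kw^k$.

*Remark 4.* The self-adaptive rule of [1], with parameter $\delta\in(0,1)$, never changes an initial step $\lambda_0\le\delta/\eta$. Our results therefore apply to both algorithms of [1] when $\lambda_0$ is small enough.

We first show that the absence of a Minty solution forces $f$ to be flat wherever it is small.

**Theorem 5.** *Assume (A1)–(A3). Let $\operatorname{diam}C\le D$ with $0<D<\infty$, and put $G=\sup_C\|f\|$. If $\mathrm{Sol}^d(C,f)=\varnothing$, then there are $\rho\in(0,\min\{D,r_0\})$ and $K>0$ such that, for every $v\in C$,*

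$$\mathcal R(v)\ge\frac\rho D\|f(v)\|, \tag{12}$$

$$\|f'(v+h)\|\le K\|f(v)\|^{1/2}\quad\text{whenever }\|h\|\le\frac\rho G\|f(v)\|. \tag{13}$$

*Proof.* Note that $0<G<\infty$. The function $g(v)=\sup_{x\in C}\langle f(x),v-x\rangle$ is weakly lower semicontinuous. It is positive on $C$ because there is no Minty solution. Since $C$ is weakly compact, $\min_Cg>0$. Choose $\rho\in(0,\min\{D,r_0\})$ with $\rho(3G+8\eta D)<\min_Cg$.

Fix $v\in C$, and choose $x\in C$ with $\langle f(x),v-x\rangle>\rho(3G+8\eta D)$. If $\|x'-x\|\le2\rho$ and $\|v'-v\|\le\rho$, then

$$\langle f(x'),v'-x'\rangle\ge\langle f(x),v-x\rangle-3\rho G-2\rho\eta(D+3\rho)>0 .$$

By (6), $\langle f(v'),v'-x'\rangle\ge0$. When $f(v')\neq0$, take $x'=x+(v'-v)+\rho f(v')/\|f(v')\|$. We obtain

$$\langle f(v'),v-x\rangle\ge\rho\|f(v')\|\quad\text{whenever }\|v'-v\|\le\rho. \tag{14}$$

For $n\in N_C(v)$, it follows that $D\|f(v)+n\|\ge\langle f(v)+n,v-x\rangle\ge\rho\|f(v)\|$. This is (12).

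Now let $\|h\|=t\in(0,\rho]$. Apply (14) at $v\pm h$ and use Taylor's formula twice:

$$\begin{aligned}\rho\big(2\|f'(v)h\|-Mt^2\big)&\le\rho\|f(v+h)-f(v-h)\|\\&\le\langle f(v+h)+f(v-h),v-x\rangle\le D\big(2\|f(v)\|+Mt^2\big).\end{aligned}$$

Thus $\|f'(v)\|\le(D/\rho)(\|f(v)\|/t+Mt)$. If $f(v)=0$, letting $t\to0$ gives $f'(v)=0$, as required. Otherwise, take $t=\rho(\|f(v)\|/G)^{1/2}$. Every $h$ in (13) has norm at most this $t$, so $\|f'(v+h)\|\le\|f'(v)\|+Mt$. This proves (13) with

$$K=\frac D\rho\Big(\frac{\sqrt G}\rho+\frac{2M\rho}{\sqrt G}\Big).\qquad\square$$

Our main theorem assumes nothing about $\mathrm{Sol}^d(C,f)$ or about the number of zeros of $f$.

**Theorem 6.** *Assume (A1)–(A3), and let $\operatorname{diam}C\le D$ with $0<D<\infty$. There is $\lambda^*>0$ such that, for all $\lambda\in(0,\lambda^*]$, $u^0\in H$ and $\{\mu_k\}\subset(0,1]$, Algorithm 1 satisfies*

$$\sum_{k=0}^\infty\mu_k\|u^k-v^k\|^2\le10D^2+5\operatorname{dist}(u^0,C)^2. \tag{15}$$

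*Moreover:*

(i) *If $u^0\in C$, then $\displaystyle\min_{k<N}\mathcal R(v^k)\le\frac{4D}{\lambda\sqrt{\mu_0+\dots+\mu_{N-1}}}$ for all $N\ge1$.*

(ii) *If $\liminf_k\mu_k>0$, then $\{u^k\}$ is bounded and $\sum_k\mathcal R(v^k)^2<\infty$. If (11) also holds, every weak cluster point of $\{u^k\}$ belongs to $\mathrm{Sol}(C,f)$.*

*Proof.* Let $\lambda\eta\le0.1$. To each $u\in H$ associate

$$v=P_C(u-\lambda f(u)),\quad b=\lambda(f(u)-f(v)),\quad w=v+b,\quad a=u-w,\quad r=\|u-v\|,\quad s=\lambda\|f(v)\|.$$

Then

$$a-\lambda f(v)\in N_C(v),\qquad\|b\|\le0.1r,\qquad0.9r\le\|a\|\le1.1r,\qquad\lambda\mathcal R(v)\le\|a\|. \tag{16}$$

*Case 1.* There is a point $x^*\in\mathrm{Sol}^d(C,f)$. We use the classical argument with $\lambda^*=1/(10\eta)$. Since $\langle a,v-x^*\rangle\ge0$,

$$\|w-x^*\|^2=\|u-x^*\|^2-2\langle a,v-x^*\rangle-r^2+\|b\|^2\le\|u-x^*\|^2-0.99r^2 .$$

By convexity and summation, $0.99\sum_k\mu_k\|u^k-v^k\|^2\le(D+\operatorname{dist}(u^0,C))^2$. This implies (15).

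*Case 2.* $\mathrm{Sol}^d(C,f)=\varnothing$. Take $\rho,K,G$ from Theorem 5, put $\sigma=\rho/D$, and let

$$\lambda^*=\min\Big\{\frac1{10\eta},\ \frac\rho{3G},\ \frac{\sigma^2}{144\,(K\sqrt G+K^2D)}\Big\}. \tag{17}$$

First, we show that the set

$$\Omega=\{u\in H:\operatorname{dist}(u,C)\le\lambda\|f(u)\|\}\supset C$$

is invariant. For $u\in H$, let $d=\max\{\operatorname{dist}(u,C),\lambda\|f(u)\|\}$. Nonexpansiveness of $P_C$ gives $r\le2d$. For $\mu\in(0,1]$, the point $u^+=(1-\mu)u+\mu w$ therefore satisfies

$$\operatorname{dist}(u^+,C)\le(1-\mu)d+\mu\|b\|\le(1-0.8\mu)d. \tag{18}$$

If $u\in\Omega$, then $\lambda\|f(u^+)\|\ge d-0.1\mu\|a\|\ge(1-0.22\mu)d$, and so $u^+\in\Omega$. If $u\notin\Omega$, then $d=\operatorname{dist}(u,C)$, and (18) gives

$$\mu r^2\le4\mu d^2\le5\big(\operatorname{dist}(u,C)^2-\operatorname{dist}(u^+,C)^2\big).$$

Hence the iterates outside $\Omega$ form an initial segment of the run, possibly the whole run. They contribute at most $5\operatorname{dist}(u^0,C)^2$ to (15).

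Next, let $u\in\Omega$. Then $d\le s+\|b\|\le s+0.2d$, so $d\le1.25s$. Together with (12), (16) and (17), this yields

$$r\le3s,\qquad\sigma s\le\|a\|\le3s,\qquad\|b\|\le s/4,\qquad3s\le\frac\rho G\|f(v)\|\le D. \tag{19}$$

Put $\ell=K\sqrt{\lambda s}$. By (13) and the mean value inequality,

$$\lambda\|f(v+h)-f(v)\|\le\ell\|h\|\ \text{ for }\|h\|\le3s,\qquad\text{and in particular}\quad\|b\|\le3\ell s. \tag{20}$$

Now we prove that the steps $(u,w)$ and $(\tilde u,\tilde w)$ are compatible for all $u,\tilde u\in\Omega$. Tildes mark the quantities associated with $\tilde u$. By symmetry, assume $\|\tilde b\|\le\|b\|$. We may also assume $\langle\tilde a,\tilde w-w\rangle<0$, since otherwise (9) holds. Then $\tilde a\ne0$, so $f(\tilde v)\neq0$ by (19). By (16) and (19),

$$\lambda\langle f(\tilde v),\tilde v-v\rangle\le\langle\tilde a,\tilde v-v\rangle<\langle\tilde a,b-\tilde b\rangle\le6\|b\|\,\lambda\|f(\tilde v)\|.$$

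Set $h=6\|b\|f(\tilde v)/\|f(\tilde v)\|$. The last inequality says that $\langle f(\tilde v),v+h-\tilde v\rangle>0$. Since $\|h\|\le3s\le D$, quasimonotonicity on $H$ and (20) give

$$0\le\lambda\langle f(v+h),v+h-\tilde v\rangle\le\lambda\langle f(v),v-\tilde v\rangle+6(s+2D\ell)\|b\|.$$

We have $\ell\le K\lambda\sqrt G$ and $\ell^2=K^2\lambda s$. Using (16), (17), (19) and (20), we conclude that

$$\begin{aligned}\langle a,w-\tilde w\rangle&\ge\lambda\langle f(v),v-\tilde v\rangle-2\|a\|\|b\|\ \ge\ -12(s+D\ell)\|b\|\\&\ge-36(\ell s^2+D\ell^2s)\ \ge\ -36\lambda(K\sqrt G+K^2D)s^2\\&\ge-\tfrac14\sigma^2s^2\ \ge\ -\tfrac14\|a\|^2 .\end{aligned}$$

This proves compatibility.

For $u\in\Omega$, both $u$ and $w$ lie within $1.25s\le D/2$ of $C$. Apply Lemma 2 to any finite stretch of the run in $\Omega$, with $m=1$, steps $(u^k,w^k)$, weights $(1-\mu_k,\mu_k)$, $\varepsilon_k=0$ and $\Delta=2D$. It gives $\sum\mu_k\|u^k-w^k\|^2\le8D^2$. By (16), the iterates in $\Omega$ contribute at most $8D^2/0.81\le10D^2$ to (15). This proves (15).

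In both cases $\mathcal R(v^k)\le1.1\|u^k-v^k\|/\lambda$ and $v^k\in C$. Hence (15) implies (i) and the first assertion of (ii).

For the cluster points we follow [1]. Let $u^{k_i}\rightharpoonup\hat u$. Then $y_i:=v^{k_i}\rightharpoonup\hat u\in C$ and $\mathcal R(y_i)\to0$. If $\liminf_i\|f(y_i)\|=0$, then $f(\hat u)=0$ by (11), so $\hat u$ is a solution. Otherwise, fix $x\in C$ and put, for large $i$,

$$x_i=x+\big(D\mathcal R(y_i)+1/i\big)\frac{f(y_i)}{\|f(y_i)\|^2}.$$

Then $x_i\to x$, and $\langle f(y_i),x_i-y_i\rangle>0$ by (8). Thus $\langle f(x_i),x_i-y_i\rangle\ge0$. In the limit, $\langle f(x),x-\hat u\rangle\ge0$. So $\hat u\in\mathrm{Sol}^d(C,f)\subset\mathrm{Sol}(C,f)$. □

**Corollary 7.** *Under the assumptions of Theorem 6, let $0<\lambda\le\lambda^*$.*

(i) *Korpelevich's method (2), started in $C$, satisfies $\sum_k\|u^k-v^k\|^2\le3D^2$.*

(ii) *Every trajectory of (3) satisfies $\int_0^\infty\|u(t)-v(t)\|^2dt\le10D^2+5\operatorname{dist}(u(0),C)^2$ and $\mathcal R(v(t))\to0$.*

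*Proof.* (i) If $x^*\in\mathrm{Sol}^d(C,f)$, sum the classical inequality of [3],

$$\|u^{k+1}-x^*\|^2\le\|u^k-x^*\|^2-(1-\lambda^2\eta^2)\|u^k-v^k\|^2 ,$$

whose proof uses only (A2) and $\langle f(v^k),v^k-x^*\rangle\ge0$.

Otherwise, use the notation of Case 2 for $u\in C\subset\Omega$, and put $p=P_C(u-\lambda f(v))$. Then $\|p-v\|\le\|b\|$. By (16), (19) and (20),

$$\lambda\|f(p)-f(v)\|\le3K^2\lambda s^2,\qquad\|u-p\|\ge0.9r\ge0.8\sigma s .$$

Given two such steps, (7) lets us name them so that $\langle f(p),p-\tilde p\rangle\ge0$. Since $u-p-\lambda f(v)\in N_C(p)$, (17) gives

$$\langle u-p,p-\tilde p\rangle\ge-3DK^2\lambda s^2\ge-\sigma^2s^2/48\ge-\tfrac14\|u-p\|^2 .$$

Lemma 2 with $\Delta=D$ yields $\sum_k\|u^k-u^{k+1}\|^2\le2D^2$, and (i) follows.

(ii) The system (3) has a globally Lipschitz right-hand side, and Algorithm 1 with $\mu_k=1/n$ is its Euler scheme. The scheme converges uniformly on bounded time intervals, so (15) passes to the limit. The function $r(t)=\|u(t)-v(t)\|$ satisfies $|\dot r|\le cr$ almost everywhere, for some constant $c$. Hence $r^2$ and its derivative are integrable. It follows that $r(t)\to0$, and $\mathcal R(v(t))\to0$ by (16). □

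The right-hand side of (15) does not involve $f$. We can therefore use it to select the step size from $D$ alone.

> **Algorithm 2.** Choose any $\lambda>0$, $u^0\in H$ and $\{\mu_k\}\subset(0,1]$ with $\liminf_k\mu_k>0$. Set $\beta=10D^2+5\operatorname{dist}(u^0,C)^2$. For $k=0,1,\dots$:
>
> *Step 1.* Perform one iteration of Algorithm 1, and subtract $\mu_k\|u^k-v^k\|^2$ from $\beta$.
>
> *Step 2.* If $\beta<0$, halve $\lambda$ and reset $\beta=10D^2+5\operatorname{dist}(u^{k+1},C)^2$.

**Corollary 8.** *Under the assumptions of Theorem 6, Algorithm 2 changes $\lambda$ only finitely often, and the conclusions of Theorem 6(ii) hold for it.*

*Proof.* By (15), no halving occurs once $\lambda\le\lambda^*$. After the last halving $\beta$ stays nonnegative, so $\sum_k\|u^k-v^k\|^2<\infty$. With the final value of $\lambda$, we eventually have $\mathcal R(v^k)\le(1/\lambda+\eta)\|u^k-v^k\|$. The argument for cluster points is unchanged. □

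The threshold (17) deteriorates when the problem comes close to having a Minty solution. For unconstrained problems, a different argument removes this dependence.

**Theorem 9.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $C=H$ and assume (A1)–(A3). Suppose that the points $u^k,v^k$ $(0\le k\le N)$ of Algorithm 1 lie in a set of diameter at most $D$, and that $\lambda(\eta+MD)\le c_0$. Then*

$$\sum_{k<N}\mu_k\|f(u^k)\|^2\le c_1\frac{D^2}{\lambda^2}. \tag{21}$$

*Proof.* Put $F=\lambda f$ and $\kappa=\lambda M$, and assume $c_0\le1/8$. The iteration reads

$$u^{k+1}=u^k-\mu_kF(u^k-F(u^k)),$$

and $\|F(u^k)\|=\|u^k-v^k\|\le D$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$.

By Banach's fixed point theorem, $J=(I+F/2)^{-1}$ is well defined and $2$-Lipschitz. Since $x-Jx=F(Jx)/2$, any two steps of the form $(x,Jx)$ are compatible by (7). We shall approximate the run by convex combinations of iterates of $J$ and apply Lemma 2.

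Divide $0,\dots,N-1$ into consecutive blocks, closing each block as soon as its $\mu_k$ have sum at least the constant $L$ of Lemma 3. A last incomplete block contributes at most $LD^2$ to $\sum\mu_k\|F(u^k)\|^2$. Suppose there are $\bar N\geq 1$ complete blocks, and let block $n$ lead from the iterate $y_n$ to the iterate $y_{n+1}$. Let $P_n,B_n,E_n,\nu_{n,i}$ be given by Lemma 3 for that block, and put

$$A_n=F'(y_n),\qquad R_n=\|F(y_n)\|,\qquad\gamma_n=\sqrt{2\kappa R_n}\le\tfrac12,\qquad S=\sum_{n<\bar N}R_n^2 .$$

Since $\|F(u^{k+1})\|\le(1+\mu_k)\|F(u^k)\|$, throughout block $n$ we have $\|F(u^k)\|\lesssim R_n$, and all points $u^k,v^k,u^{k+1}$ lie within $O(R_n)$ of $y_n$. It therefore suffices to prove $S\lesssim D^2$.

*Linearization.* The affine map $\hat F(x)=F(y_n)+A_n(x-y_n)$ differs from $F$ by at most $\kappa\|x-y_n\|^2/2$. For a holomorphic function $Q$ with $Q(0)=1$, write $Q^\flat(z)=(Q(z)-1)/z$. Running block $n$ with $\hat F$ leads from $y_n$ exactly to $y_n+P_n^\flat(A_n)F(y_n)$. At iteration $k$, the distance between the true and the affine run is multiplied by at most $1+\mu_k$ and increased by $O(\mu_k\kappa R_n^2)$. Hence

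$$y_{n+1}=y_n+P_n^\flat(A_n)F(y_n)+O(\kappa R_n^2).$$

Similarly, for $h\in H$ and $i\le3L$, the points $J^i(y_n+h)$ lie within $O(R_n+\|h\|)$ of $y_n$. Comparing $J$ with $(I+\hat F/2)^{-1}$ at these points gives

$$\sum_i\nu_{n,i}J^i(y_n+h)=y_n+B_n(A_n)h+B_n^\flat(A_n)F(y_n)+O\big(\kappa(R_n+\|h\|)^2\big).$$

Since $B_n^\flat-P_n^\flat=z^6E_n$, we arrive at

$$\sum_i\nu_{n,i}J^i(y_n+h)=y_{n+1}+B_n(A_n)h+A_n^6E_n(A_n)F(y_n)+O\big(\kappa(R_n+\|h\|)^2\big). \tag{22}$$

*Decay of the defect.* We claim that

$$\langle A_jh,h\rangle\ge-\gamma_j\|h\|^2,\quad\forall h\in H. \tag{23}$$

Suppose that $\|h\|=1$ and $\langle A_jh,h\rangle=-\alpha<-\gamma_j$. By Taylor's formula, $\psi(t)=\langle F(y_j+th),h\rangle$ satisfies

$$\psi(-\alpha/\kappa)\ge\frac{\alpha^2}{2\kappa}-R_j>0,\qquad\psi(\alpha/\kappa)\le R_j-\frac{\alpha^2}{2\kappa}<0 .$$

This contradicts (6) and proves (23).

Let $Z=(I+A_j/2)^{-1}$ and $\vartheta=(1-\gamma_j)^{-1/2}\le e^{\gamma_j}$. Expanding $h=Zh+\frac12A_jZh$ and using (23), we get

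$$\|h\|^2\ge\vartheta^{-2}\|Zh\|^2+\tfrac14\|A_jZh\|^2 .$$

Thus $\|Z\|\le\vartheta$, and telescoping gives $\sum_{i=1}^k\vartheta^{-2(i-1)}\|A_jZ^ih\|^2\le4\|h\|^2$. The terms of this sum are nonincreasing, so $\|A_jZ^k\|\le2\vartheta^k/\sqrt k$.

For $0\le j<n\le\bar N$, define

$$g_{n,j}=B_{n-1}(A_j)\cdots B_{j+1}(A_j)\,A_j^6E_j(A_j)F(y_j).$$

The product of the $k=n-j-1$ factors $B$ is a convex combination of powers $Z^p$ with $6k\le p\le3Lk$. For $k\ge1$,

$$\|A_j^6Z^p\|\le\|A_jZ^k\|^6\vartheta^{p-6k}\le64k^{-3}e^{3Lk\gamma_j}.$$

Also $\|A_j\|\le1/8$, so $\|E_j(A_j)\|\lesssim1$. Consequently,

$$\|g_{n,j}\|\lesssim(n-j)^{-3}R_j\quad\text{if }(n-j-1)\gamma_j\le1. \tag{24}$$

*The corrected sequence.* For $0\le n\le\bar N$, put

$$I_n=\{j<n:(n-j)\gamma_j\le1\},\qquad h_n=\sum_{j\in I_n}g_{n,j},\qquad x_n=y_n+h_n .$$

By (24) and Young's convolution inequality, $\|h_n\|\lesssim D$ and $\sum_n\|h_n\|^2\lesssim S$. Since $n\in I_{n+1}\subset I_n\cup\{n\}$,

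$$h_{n+1}=A_n^6E_n(A_n)F(y_n)+\sum_{j\in I_n}B_n(A_j)g_{n,j}-\sum_{j\in I_n\setminus I_{n+1}}g_{n+1,j}.$$

Moreover,

$$\|B_n(A_n)-B_n(A_j)\|\lesssim\|A_n-A_j\|\lesssim\kappa(R_j+\dots+R_{n-1}).$$

By (22) with $h=h_n$, the error $\varepsilon_n=\|x_{n+1}-\sum_i\nu_{n,i}J^ix_n\|$ therefore satisfies

$$\varepsilon_n\lesssim\kappa(R_n^2+\|h_n\|^2)+\kappa\sum_{j<n}\frac{R_j(R_j+\dots+R_{n-1})}{(n-j)^3}+\sum_{j\in I_n\setminus I_{n+1}}\|g_{n+1,j}\| .$$

Sum over $n<\bar N$. The first term contributes $O(\kappa S)$. By the Cauchy–Schwarz inequality, the second contributes at most $\kappa S\sum_{k\ge1}k^{-2}$. In the third, each $j$ occurs at most once, and then $(n-j)\gamma_j\le1<(n+1-j)\gamma_j$. So (24) gives $\|g_{n+1,j}\|\lesssim\gamma_j^3R_j\lesssim\kappa R_j^2$. Altogether,

$$\sum_{n<\bar N}\varepsilon_n\lesssim\kappa S. \tag{25}$$

*Conclusion.* Apply Lemma 2 with $m=3L$, $x_{n,i}=J^ix_n$, $\nu_{n,i}=0$ for $i<6$, and $\Delta\lesssim D$. By (25),

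$$\sum_{n<\bar N}\|x_n-Jx_n\|^2\lesssim D^2+\kappa DS\le D^2+c_0S .$$

Finally, $\|F(x)\|\le3\|x-Jx\|$ for all $x$, so $R_n\le3\|x_n-Jx_n\|+c_0\|h_n\|$. Hence $S\lesssim D^2+c_0S$. For a small enough absolute constant $c_0$, this gives $S\lesssim D^2$ and proves (21). □

*Remark 10.* Theorem 5 gives a sufficient condition of the kind asked for in [1, Remark 8]. Under (A1)–(A3), with $C$ bounded, a Minty solution exists as soon as $f$ has one zero in $C$ at which $f'\neq0$. A zero alone is not enough, even if $C$ has interior points. Example 1 thus shows that [1, Remark 8(ii)] is not correct as printed.

*Remark 11.* Theorem 6(ii) cannot be strengthened to convergence of the whole sequence. In Example 1, take $\mu_k=1$, $\lambda\le\lambda^*$ and $f(u^0)\ne0$. Then the projection is never active, and $r_k=\lambda\|f(u^k)\|$ is positive and tends to zero. For large $k$, one iteration changes $\varrho$ by $O(r_k^2)$ and decreases $\theta$ by at least a fixed multiple of $r_k$. Hence $r_{k+1}\ge r_k-O(r_k^2)$, so $\sum_kr_k=\infty$ and the iterates wind around the curve infinitely often.

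*Remark 12.* If $C$ is unbounded and all $v^k$ lie in a closed ball $B$, the run is also a run for $C\cap B$. Then (15) applies with the diameter and threshold of $C\cap B$, and with $\operatorname{dist}(u^0,C\cap B)$. We make no claim for operators that are merely Lipschitz, or for all steps below $1/\eta$. We also do not know whether the uniform threshold of Theorem 9 remains valid under constraints.
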